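# Convergence of Newton's Method with Exact Line Searches for a Quadratic Matrix Equation Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm can decide whether Newton's method with exact line searches, run in exact arithmetic on $AX^2+BX+C=0$, converges from a given rational starting matrix. This is so for one fixed equation of large order, with integer coefficients and singular $A$, that has a unique solvent and a nonsingular Fréchet derivative there. From the starting matrices that we use, Newton's method without line searches finds the solvent in a bounded number of steps. If the coefficients are allowed to vary, convergence from the standard default starting matrix is also undecidable.

**Key words.** quadratic matrix equation, solvent, Newton's method, exact line searches, global convergence, undecidability, counter machine

**AMS subject classifications.** 65F45, 65H10, 03D35

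## 1. Introduction

Newton's method is a standard general-purpose iteration for the quadratic matrix equation

$$Q(X)=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n}. \tag{1.1}$$

A solution, or solvent, splits the associated quadratic eigenvalue problem into two linear problems of order $n$. The method was developed for (1.1) by Davis [6] and for matrix polynomials by Kratz and Stickel [12].

Higham and Kim [10], building on work of Benner and Byers [1], chose each step length to minimize the norm of the residual. They observed that these exact line searches make convergence more frequent, and they left open the problem of guaranteeing convergence from particular starting matrices. Such guarantees exist for Newton's method when there is an order structure, as for symmetric Riccati equations [9] and for equations with nonnegative coefficients [13], [15]. For general nonlinear systems, Powell [16] and Byrd, Marazzi, and Nocedal [5] showed that line searches can stall near a singular Jacobian. Examples of failure, however, leave open the possibility of a test that recognizes the good starting matrices for (1.1).

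We show that there is no such test, even for one fixed equation with a unique solvent. We also show that there is no test for convergence from the default starting matrix of [6], [10]. Both results concern exact arithmetic and use a singular $A$. The line searches are the source of the difficulty: without them, all our runs reach a solvent in a bounded number of steps.

The closest earlier results are of two kinds. Convergence of scalar Newton iterations is undecidable in the real number model of computation [4], but the reason is the geometry of the set of bad starting points, and nothing follows about rational data. Undecidability in Turing's sense is known for piecewise affine maps [3], [11] and for analytic maps [7], [8], which are designed freely for the purpose. Here the iteration is prescribed and only the data can be chosen. We borrow from this second group of papers the idea of a machine simulation that tolerates errors. We also use the familiar passage from piecewise linear to rational functions by means of logarithms [17].

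The results are stated in section 2. Section 3 embeds triangular quadratic systems in (1.1), and section 4 encodes a counter machine in a scalar recurrence. Sections 5 and 6 construct a triangular system whose step lengths obey this recurrence. Section 7 treats the default starting matrix.

## 2. Newton's method

The Fréchet derivative of $Q$ at $X$ is $D_X(E)=AEX+(AX+B)E$. Newton's method with exact line searches is

$$D_{X_k}(E_k)=-Q(X_k),\qquad X_{k+1}=X_k+t_kE_k, \tag{2.1}$$

where $t_k$ minimizes $\|Q(X_k+tE_k)\|_F$ over $0\le t\le2$. Ties may be broken in any way. We call a run *well defined* if every $D_{X_k}$ is nonsingular. The default starting matrix is

$$X_0=\frac{\|B\|_F+\sqrt{\|B\|_F^2+4\|A\|_F\|C\|_F}}{2\|A\|_F}\,I. \tag{2.2}$$

Throughout, $\mathcal H$ is a recursively enumerable set of nonnegative integers.

**Theorem 2.1.** *There are integer matrices $A,B,C$, with $A$ nilpotent, and a computable sequence of rational matrices $X_0(m)$, $m\ge0$, with the following properties.*

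1. *Equation (1.1) has exactly one solvent $S$, and $D_S$ is nonsingular.*
2. *Newton's method with $t_k\equiv1$ goes from $X_0(m)$ to $S$ in a number of steps bounded independently of $m$.*
3. *The run of (2.1) from $X_0(m)$ is well defined. If $m\in\mathcal H$ then $X_k\to S$. If $m\notin\mathcal H$ then $\|Q(X_k)\|_F>1$ for all $k$ and $\|X_k\|_F\to\infty$.*

**Theorem 2.2.** *There is a computable sequence of equations (1.1), indexed by $m$, of fixed order and with rational coefficients and singular $A$, for which the run of (2.1) from (2.2) is well defined. If $m\in\mathcal H$ the run converges to a solvent at which the Fréchet derivative is nonsingular. If $m\notin\mathcal H$ the residual norm always exceeds $1$.*

**Corollary 2.3.** *Convergence of (2.1) in exact arithmetic is undecidable, both for a suitable fixed equation with a rational starting matrix as input, and for the starting matrix (2.2) with rational coefficients as input. In neither case does a computable function of the input bound the number of steps that a convergent run needs to reach $\|Q(X_k)\|_F\le1$.*

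*Proof.* Take $\mathcal H$ nonrecursive. The iterates have real algebraic entries and can be computed exactly, so a computable bound would also decide membership of $\mathcal H$. ∎

We will use the following observation several times:

$$X\text{ nilpotent and }AX+B\text{ nonsingular}\ \Longrightarrow\ D_X\text{ nonsingular}. \tag{2.3}$$

It holds because the map $E\mapsto(AX+B)^{-1}AEX$ is then nilpotent.

## 3. Triangular systems

A *triangular system* $F(\mathbf z)=0$ has real vector unknowns $\mathbf z_1,\dots,\mathbf z_N$ and equations

$$F_j(\mathbf z)=M_j(\mathbf z_{<j})\mathbf z_j+f_j(\mathbf z_{<j})=0,\qquad j=1\colon N.$$

Here $\mathbf z_{<j}=(\mathbf z_1,\dots,\mathbf z_{j-1})$, the square matrix $M_j$ is affine, $f_j$ has degree at most two, and all coefficients are integers. The Jacobian is nonsingular exactly when all the $M_j$ are.

**Lemma 3.1.** *For every triangular system there are integer matrices $A,B,C$ with $A$ nilpotent, an injective affine map $X(\mathbf z)$ with integer coefficients, and positive integers $\mu_j$ with $\mu_N=1$, such that*

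$$\|Q(X(\mathbf z))\|_F^2=\sum_j\mu_j\|F_j(\mathbf z)\|_2^2. \tag{3.1}$$

*If $F'(\mathbf z)$ is nonsingular then so is $D_{X(\mathbf z)}$, and $X(\cdot)$ carries the Newton step for $F$ to that for $Q$. If also $F(\mathbf z)=0$, then $X(\mathbf z)$ is the only solvent.*

*Proof.* Let $\zeta_j$ be the column vector $(1,\mathbf z_1,\dots,\mathbf z_j)$. Write $f_j=f_j^0+N_j(\mathbf z_{<j})\mathbf z_{<j}$, with $f_j^0$ constant and $N_j$ affine, and put

$$T_0=1,\qquad T_j=\begin{bmatrix}1&0&0\\-\mathbf z_{<j}&I&0\\ f_j^0&N_j&M_j\end{bmatrix},\qquad\text{so that}\qquad T_j\zeta_j=\begin{bmatrix}1\\0\\F_j\end{bmatrix}.$$

For $j\ge1$, column $i$ of $T_j$ is $A_{ji}\zeta_{j-1}$ for an integer matrix $A_{ji}$.

Form a tree whose root has height $N$ and in which a vertex of height $j\ge0$ has $\dim\zeta_j$ children, each of height $j-1$. The leaves have height $-1$. Use the vertices as the standard basis, and let $W_\nu$ be the span of the children of $\nu$. Define four matrices as follows.

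- $X(\mathbf z)$ maps a vertex $\nu$ of height $j\ge0$ to $\zeta_j\in W_\nu$, and maps leaves to zero.
- If $\nu'$ is the $i$th child of a vertex $\nu$ of height $j\ge1$, then $A$ maps $W_{\nu'}$ to $W_\nu$ by $A_{ji}$. It vanishes on the root and the children of the root.
- $B$ fixes the root and the leaves, and maps the other vertices to zero.
- $C$ maps each nonleaf to minus its first child, and maps leaves to zero.

Then $AX(\mathbf z)+B$ fixes the root and acts as $T_j$ on $W_\nu$ when $\nu$ has height $j$. Hence column $\nu$ of $Q(X(\mathbf z))$ consists of $F_j(\mathbf z)$ and zeros if $j\ge1$, and is zero otherwise. This gives (3.1), with $\mu_j$ the number of vertices of height $j$.

Since $X(\mathbf z)$ is nilpotent, (2.3) gives the nonsingularity of $D_{X(\mathbf z)}$. Since $Q(X(\mathbf z))$ is a fixed linear function of $F(\mathbf z)$, differentiation shows that the Newton steps correspond.

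Finally, let $S=X(\mathbf z)$ be a solvent with $F'(\mathbf z)$ nonsingular. Every solvent $X$ gives a factorization
$$\lambda^2A+\lambda B+C=U_X(\lambda)(\lambda I-X),\qquad U_X(\lambda)=\lambda A+AX+B.$$
Because $A$ raises heights and $AS+B$ preserves them, $\det U_S$ is a nonzero constant. Comparing degrees, so is $\det U_X$. Therefore $(\lambda I-X)(\lambda I-S)^{-1}=U_X^{-1}U_S$ is a polynomial. It tends to $I$ at infinity, so $X=S$. ∎

It remains to study Newton's method on triangular systems, with exact line searches on the merit function (3.1).

## 4. Counter machines

By a theorem of Minsky [14, Chap. 14], there is a two-counter machine that, started in state $1$ with counters $(2^m,0)$, halts if and only if $m\in\mathcal H$. Let its states be $1,\dots,J$. In one step it tests both counters for zero, changes each by at most one, and moves to a new state. We let the halting state leave everything unchanged.

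Fix an integer $L\ge6$. Put $k_*=2Li$ if the machine first reaches the halting state after $i$ steps, and $k_*=\infty$ if it never does. Logarithms are to base $2$. For a positive sequence $\xi_k$ write
$$d_k=-\log\xi_k,\qquad \boldsymbol\xi_k=(\xi_{k-L},\dots,\xi_{k-3L+1}).$$
We use the initial values

$$(d_{-2L},\dots,d_{-2L+3})=h\,(-1,1,2^{-2^m},1),\qquad d_k=0\ \text{ for the other }k\in[-4L,0). \tag{4.1}$$

**Lemma 4.1.** *There are Laurent polynomials $P_+,P_-,P_0$ with positive integer coefficients such that for every $K_1>0$ there is a positive integer $K_2$ with the following property. Let $m\ge0$ and $h=K_22^{2^m}$, and let $k$ be an integer with $0\le k\le k_*$. Suppose that (4.1) holds and*

$$\left|\log\xi_j-\log\frac{P_+(\boldsymbol\xi_j)}{P_0(\boldsymbol\xi_j)}\right|\le K_1(j+1),\qquad 0\le j<k. \tag{4.2}$$

*Then $|d_j|\le8Jh\,2^{j/L}$ for $j<k$, and*

$$\log\frac{P_+(\boldsymbol\xi_k)}{P_-(\boldsymbol\xi_k)}\ \begin{cases}\ge K_1(k+1),&k<k_*,\\ \le-K_1(k+1),&k=k_*.\end{cases} \tag{4.3}$$

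*Proof.* Call the indices $2L(i-1),\dots,2Li-1$ block $i$. If after $i$ steps the machine has state $\kappa$ and counters $n_1,n_2$, the *ideal* values of $d$ on block $i$ are
$$4^ih\,(-1,\kappa,2^{-n_1},2^{-n_2},0,\dots,0).$$
Each window $(d_{k-L},\dots,d_{k-3L+1})$ contains the first entry of exactly one block. We call this entry the marker.

We distinguish finitely many cases, each described by homogeneous linear inequalities with integer coefficients. A case specifies the lag $l\in[L,3L)$ of the marker, by requiring $d_{k-l}$ to be the least entry of the window. Put $H=-d_{k-l}$.

If $2L\le l\le2L+3$, let $x_1,x_2,x_3$ be the three entries after the marker. The case then also specifies a state $\kappa$, by
$$(2\kappa-1)H\le2x_1\le(2\kappa+1)H.$$
It specifies that the first counter is zero or nonzero by $4x_2\ge3H$ or $4x_2\le3H$, respectively, and similarly for the second counter and $x_3$.

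Attach two linear forms $\Phi_c,\Psi_c$ to each case $c$. For $l=2L,\dots,2L+3$, let $\Phi_c$ be, respectively,
$$-4H,\qquad 4\kappa'H,\qquad 2^{2-\delta_1}x_2,\qquad 2^{2-\delta_2}x_3,$$
where $\kappa'$ is the next state and $\delta_1,\delta_2$ are the changes in the counters. For other lags let $\Phi_c=0$. Let $\Psi_c=-H$ if $l=2L$ and $\kappa$ is the halting state, and $\Psi_c=H$ otherwise. Writing the inequalities of case $c$ as $g_{c1}\le0$, $g_{c2}\le0,\dots$, define

$$\Phi=\max_c\big(\Phi_c-64J^2\max(0,g_{c1},g_{c2},\dots)\big),$$

and define $\Psi$ in the same way.

Differences of two minima of finitely many integer linear forms are closed under addition, subtraction, and maximum. Moreover, a sum of positive terms is within a constant factor of its largest term. Hence $2^{-\Phi}$ and $2^{-\Psi}$ are within constant factors of quotients $P_1/P_2$ and $P_3/P_4$ of Laurent polynomials in $\boldsymbol\xi_k$ with positive integer coefficients. Set
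$$P_+=P_1P_4,\qquad P_-=P_1P_3,\qquad P_0=P_2P_4.$$
Then (4.2) implies that $d_j$ differs from $\Phi$ by at most $K_1'(j+1)$, for a constant $K_1'$.

Take $K_2\ge80JLK_1'$. We show by induction on the index that the first four entries of each block have relative error at most $1/(20J)$, and that the other entries of block $i$ have modulus at most $4^ih/(20J)$.

Suppose this holds for a window whose marker is in block $i$. Then the inequalities of the correct case hold, while every other case violates one of its inequalities by at least $4^ih/2$. All the forms $\Phi_c,\Psi_c$ have modulus at most $16J^24^ih$. So $\Phi$ and $\Psi$ equal the forms of the correct case.

Each nonzero $\Phi_c$ is a multiple of a single entry of the preceding block, and it inherits that entry's relative error. The new error in an entry of block $i$ is at most $2LK_1'i$, and the nonzero ideal entries of that block have modulus at least $2^iK_2$. The relative errors therefore total at most
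$$\sum_{i\ge1}\frac{2LK_1'i}{2^iK_2}=\frac{4LK_1'}{K_2}\le\frac1{20J}.$$
The entries whose ideal value is zero carry only the new error. This completes the induction and gives the bound on $d_j$.

Finally, $|\Psi|\ge4^ih/2\ge h(k+1)/(4L)$, and $\Psi$ is positive for $k<k_*$ and negative for $k=k_*$. Enlarging $K_2$ gives (4.3). ∎

## 5. The equations

We first describe the plan. The system begins with $u+1=0$, and its Jacobian is singular exactly when $u=0$. We start with $u>0$, so convergence requires a step across zero. Each line search will stop just short of zero, and the ratios $s_k=u_{k+1}/u_k$ will carry the computation. Later unknowns record past ratios and act on the next ratio through the merit function. When the machine halts, the step crosses zero.

Let $L$ be a multiple of $6$, and put

$$r=\sqrt2-1,\qquad\Lambda=r^{-1/L},\qquad\lambda=\Lambda-1.$$

Thus $2r+r^2=1$ and $\Lambda>2^{1/L}$. We take $L$ to be an absolute constant, large enough for the numerical inequalities in section 6.

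The unknowns $u,v$ are real. All other unknowns are complex, and each is regarded as a pair of real unknowns.

**Delays.** With the abbreviations $w=v+\mathrm iu$ and $y_0=u$, the first equations are

$$u+1=0,\qquad uv=0,\qquad wy_j+\operatorname{Re}y_{j-1}=0\quad(1\le j<L). \tag{5.1}$$

Put $g=\operatorname{Re}y_{L-1}$.

**Chains.** A *signal* is the real part of $y_{L/6}$, $y_{L/2-1}$, or $y_{L/2}$, or a sum of real parts of one or more of the registers defined below. To an ordered product $\pi=\prod_{l=1}^p(x_l/\tilde x_l)$ of quotients of signals we attach new unknowns $z_1,\dots,z_p$ and equations

$$\omega_lz_l-f_{l-1}=0,\qquad\text{where}\quad\omega_l=\tilde x_l+\mathrm iu,\quad f_0=-g,\quad f_l=x_lz_l. \tag{5.2}$$

Write $f(\pi)=f_p$. For an integer combination $\Pi$ of such products, $f(\Pi)$ denotes the same combination of the $f(\pi)$. Whenever $f(\Pi)$ occurs in an equation, its chains are inserted beforehand.

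**Registers.** A *register* is an unknown $x$ with an equation

$$wx-f(\Pi\eta)=0,\qquad\eta=\operatorname{Re}y_{L/6}/\operatorname{Re}y_{L/2}, \tag{5.3}$$

where $\eta$ is the last factor of every product. The registers are as follows, in this order.

| Register | $\Pi$ |
|---|---|
| $a_0$ | $1$ |
| $a_j$, $\ L/2<j<5L$ | $\varrho_{j-1}$ |
| $q_\nu$, $\ \nu=0,1,2$ | $\varrho_{L+\nu-1}\,\varrho_{L+\nu}^{-1}$ |
| $a_*$ | $P_0(\Xi_{L-1},\dots,\Xi_{3L-2})$ |

Here
$$\varrho_{L/2}=\frac{\operatorname{Re}y_{L/2-1}}{\operatorname{Re}y_{L/2}},\qquad\varrho_j=\frac{\operatorname{Re}a_j}{\operatorname{Re}a_0}\quad(j>L/2),\qquad\Xi_j=\varrho_j\,\varrho_{j+L}^{-2}\,\varrho_{j+2L}^{-1}.$$
A monomial in the $\Xi_j$ is written out one factor $\Xi_j^{\pm1}$ at a time. Within each such factor, the $\varrho$'s with positive exponent come first.

**Outputs.** Let $\chi_\nu=\operatorname{Re}q_\nu/\operatorname{Re}(q_0+q_1+q_2)$. Both $\chi_\nu$ and $1-\chi_\nu$ are quotients of signals. With $M=\lceil10/\lambda\rceil$, put

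$$I_\nu=\sum_{j=M}^{2M-1}\binom{2M-1}{j}\chi_\nu^j(1-\chi_\nu)^{2M-1-j},$$
$$\Gamma=(P_+-P_-)(\Xi_L,\dots,\Xi_{3L-1})\,\frac{\operatorname{Re}a_0}{\operatorname{Re}a_*},\qquad\Pi_\nu=I_\nu\,(4\varrho_L-\varrho_L\varrho_{2L}\Gamma).$$

The last unknowns are $c_\nu,e_\nu,Y_\nu$, with subscripts taken modulo $3$. Their equations are

$$wc_\nu-f(\Pi_\nu)=0,\qquad\Delta_\nu:=ue_\nu-c_\nu=0, \tag{5.4}$$
$$wY_\nu-f(I_{\nu-1})-\Delta_\nu=0. \tag{5.5}$$

Equations (5.1)–(5.5) form a triangular system that does not depend on $m$. We take the three equations (5.5) together as its last block, so that each has weight $1$ in (3.1). Norms and real inner products of residuals are those defined by (3.1).

**Lemma 5.1.** *The Jacobian is nonsingular whenever $u\ne0$, and the system has a unique zero. From any point with $u\neq0$, Newton's method without line searches reaches this zero in at most $N$ steps, where $N$ is the number of blocks. From any point with $-1<u<0$, Newton's method with exact line searches is well defined and converges to it.*

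*Proof.* Each unknown after $u$ has coefficient $u$, $w$, or $\omega_l$ in its own equation, and these all have modulus at least $|u|$. This proves the first statement.

A full Newton step gives $u=-1$. Once the blocks before block $j$ are solved they do not change, and the next full step solves block $j$. This proves the second statement.

With line searches, $u+1$ is multiplied at each step by $1-t_k\in[-1,1]$. So if $-1<u_0<0$, the iterates remain in the set where $u\le u_0$ and $\|F\|$ is at most its initial value. Forward substitution shows that this set is compact, and the Jacobian is nonsingular on it. Hence there is a $\kappa>0$ such that a step of length $t\le1$ produces a residual of norm at most $(1-t)\|F\|+\kappa t^2\|F\|^2$. Comparison with $t=\min(1,1/(2\kappa\|F\|))$ shows that $\|F\|\to0$. Convergence follows by compactness. ∎

## 6. Analysis of the line searches

We now define the starting points. Let $h=K_22^{2^m}$ and $\ell=K_3h$, where the integers $K_2,K_3$ are chosen below, independently of $m$. Put

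$$b_k=\ell\Lambda^k,\qquad\varepsilon_k=2^{-b_k},\qquad\beta_k=\begin{cases}(1-\lambda/4)\,b_k,&3\mid k,\\ b_k,&\text{otherwise}.\end{cases}$$

As long as the values $u_k$ of $u$ are positive, write

$$s_k=u_{k+1}/u_k=2^{-\sigma_k},\qquad\xi_k=\frac{s_k}{s_{k-L}^2s_{k-2L}},\qquad\text{so that}\qquad\sigma_k=2\sigma_{k-L}+\sigma_{k-2L}+d_k. \tag{6.1}$$

We give the iteration an artificial past. Let $\sigma_k=\lceil\beta_k\rceil$ for $-6L\le k<-4L$, and define $\sigma_k$ for $-4L\le k<0$ by (4.1) and (6.1). Together with $u_{-6L}=1$, this determines rational numbers $u_k$ for $k\le0$.

At step $k$ we assign the following *sizes* to the variables:

$$\hat y_j=u_{k-j}\quad(j\le L),\qquad\hat g=u_{k-L+1},\qquad\hat a_0=u_{k-L}\,\frac{u_{k-1-L/6}}{u_{k-1-L/2}},$$
$$\hat a_j=\hat a_0s_{k-j},\qquad\hat q_\nu=\hat a_0\,\frac{s_{k-L-\nu}}{s_{k-L-\nu-1}},\qquad\hat a_*=\hat a_0P_0(\boldsymbol\xi_k).$$

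Here $y_L$ is another name for $Y_{k\bmod3}$. A quotient of signals has as its size the quotient of their sizes, except that $\chi_\nu$ and $1-\chi_\nu$ have size $1$. In a chain, $\pi_l$ is the product of the first $l$ quotients and $\hat\pi_l$ is the product of their sizes. The size $\hat\Pi$ is the sum of the sizes of the products in $\Pi$, weighted by the moduli of their coefficients.

A prime on a variable or a size denotes its value at step $k+1$. The definitions give $\hat y_j'=\hat y_{j-1}$, and $\hat x'=\hat g\hat\Pi\hat\eta$ for the register (5.3).

The starting point has $u=u_0$ and $v=1$. The variables $y_1,\dots,y_L$ and the registers equal their sizes at $k=0$, and every other unknown is zero. This point is rational and computable from $m$.

**Proposition 6.1.** *The constants can be chosen so that, for every $m$, Newton's method with exact line searches satisfies $u_k>0$ and $v_k\ge(4/3)^k$ for all integers $0\le k\le k_*$. If $k_*$ is finite, then $-1<u_{k_*+1}<0$.*

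*Proof.* Write $\varepsilon=\varepsilon_k$ and $\nu=k\bmod3$. We prove the following statements by induction on $k\le k_*$.

**(H1)** We have $u_j>0$ for $j\le k$, condition (4.2) holds, and $(4/3)^k\le v\le2^k$.

**(H2)** For $x=y_1,\dots,y_L$ and for every register $x$,
$$2^{-K_x(k+1)}\hat x\le\operatorname{Re}x\le|x|\le2^{K_x(k+1)}\hat x.$$

**(H3)** For $L/2\le j\le L$,
$$\left|\log\big(\varrho_j\operatorname{Re}y_j/\operatorname{Re}y_{j-1}\big)\right|\le(j-L/2)\,\varepsilon_{k-j+L/2}^{0.34}.$$

**(H4)** In every chain, $|\omega_lz_l|\le\hat g\,\hat\pi_{l-1}\,\varepsilon^{0.21}$.

**(H5)** The quantities $c_0,c_1,c_2,\Delta_{\nu-1},Y_{\nu-1}$ have modulus at most $\hat g\varepsilon^{-0.01}$. The quantities $\Delta_\nu,\Delta_{\nu+1},Y_{\nu+1}$ have modulus at most $\hat g\varepsilon^{0.4}$.

All five hold for $k=0$. The constants are chosen in this order: the $K_x$, following the order of the unknowns (Step 5); then $K_1$ (Step 4); then $K_2$ from Lemma 4.1; and finally $K_3$.

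We use $O(\cdot)$ with absolute constants. We write $\mathcal O(a)$ for a quantity of modulus at most $2^{K(k+1)}a$, where $K$ is independent of $k$, $m$, and $K_3$. Taking $K_3$ large makes any of the finitely many factors $2^{K(k+1)}$ that occur smaller than any prescribed negative power of $\varepsilon_k$, uniformly in $k$ and $m$.

*Step 1: the sizes.* The sequence $\beta_j$ satisfies the recurrence (6.1) with $d_j=0$. Hence $\gamma_j=(\sigma_j-\beta_j)\Lambda^{-j}$ satisfies
$$\gamma_j=2r\gamma_{j-L}+r^2\gamma_{j-2L}+d_j\Lambda^{-j}.$$
Since $2r+r^2=1$ and $\Lambda>2^{1/L}$, Lemma 4.1 bounds $|\gamma_j|$ by a constant times $h$. For large $K_3$ it follows that

$$|\sigma_j-\beta_j|\le\lambda^2b_j,\qquad j<k. \tag{6.2}$$

The same lemma shows that each of the finitely many products of powers of the $\xi_j$ and of $P_+,P_-,P_0$ occurring below lies between $\varepsilon^\lambda$ and $\varepsilon^{-\lambda}$. From (6.2),

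$$s_{k-j}=\varepsilon^{\Lambda^{-j}+O(\lambda)}\quad(j\ge1),\qquad-\log u_{k-j}=\frac{b_k\Lambda^{-j}-\ell r^6}{\lambda}+O(b_k)\quad(j\ge0),$$

and, for $j<k$,

$$\frac{\sigma_j-\sigma_{j-1}}{\lambda b_j}=O(\lambda)+\begin{cases}3/4,&j\equiv0,\\5/4,&j\equiv1,\\1,&j\equiv2\end{cases}\pmod 3. \tag{6.3}$$

The relevant numerical values are
$$r\approx0.4142,\qquad r^2\approx0.1716,\qquad r^{1/2}\approx0.6436,\qquad r^{1/6}\approx0.8634.$$
For every register, $\hat x'/\hat x=\varepsilon^{e+O(\lambda)}$ with $e=r+r^{1/6}-r^{1/2}\approx0.6340$. For large $L$ we therefore have the following bounds.

- **(a)** Both $\hat g'/\hat g$ and $s_{k-L}=\hat g/\hat y_L$ lie in $[\varepsilon^{0.415},\varepsilon^{0.413}]$. Also $s_{k-2L}\in[\varepsilon^{0.18},\varepsilon^{0.17}]$, and $\hat y_j'/\hat y_j\in[\varepsilon,\varepsilon^{0.41}]$ for $1\le j<L$.
- **(b)** We have $\hat x'/\hat x\le\varepsilon^{0.63}$ for every variable occurring in a signal. We have $\hat x'/\hat x\ge\varepsilon^{0.645}$ for the registers and for $y_j$ with $L/2\le j<L$.
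- **(c)** We have $\hat y_L\le\varepsilon$ and $u\le\varepsilon\hat g^2$. Variables occurring in signals satisfy $u\le\varepsilon\hat x$, and registers satisfy $\hat x\le\varepsilon\hat g$.
- **(d)** In a chain of length $p$, we have $\hat\pi_l\le\varepsilon^{-0.001}$ and $\hat\pi_l'/\hat\pi_l\ge\varepsilon^{0.001}$ for $l<p$. Also $\hat I_\mu=\mathcal O(1)$ and $\hat\Pi_\mu=\mathcal O(\varepsilon^{0.41})$ for each $\mu$.

For (d), note that a completed factor $\Xi_j^{\pm1}$ has size $\xi_{k-j}^{\pm1}$. Apart from such factors and $1/P_0$, the size of a partial product with $l<p$ contains at most five factors $s_{k-j}^{\pm1}$. Each of these changes by a factor $\varepsilon^{O(\lambda)}$ in one step. The upper bound follows from the prescribed order of the factors.

By (6.3), $\hat q_\mu/\hat q_\nu\le\varepsilon^{\lambda/10}$ for $\mu\ne\nu$, since $r/4>1/10$. Now $I_\mu=\mathcal O(\chi_\mu^M)$ and $1-I_\nu=\mathcal O((1-\chi_\nu)^M)$, so (H2) gives

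$$I_\nu=1+\mathcal O(\varepsilon),\qquad I_\mu=\mathcal O(\varepsilon)\quad(\mu\ne\nu). \tag{6.4}$$

Since $0.34\,r^{1/2}>0.21$, (H3) gives

$$\varrho_L\operatorname{Re}y_L=g\,(1+\mathcal O(\varepsilon^{0.21})). \tag{6.5}$$

*Step 2: the Newton direction.* Put $\tau=u/(1+u)$. Let $\delta$ be $\tau$ times the Newton step, and write $t=\theta\tau$. For a polynomial $f$ in the unknowns, let $\delta f$ be its derivative along $\delta$, and set $\partial f=\delta f+\tau f$. Newton's equations say that $\partial F_j=0$ for all $j$. In particular,
$$\delta u=-u,\qquad\delta v=(1-\tau)v,\qquad u'=(1-\theta)u.$$
Both $\delta w$ and $\partial w$ equal $w(1+\mathcal O(u))$. An equation $wx-f=0$ therefore gives

$$\delta x=-x\,(1+\mathcal O(u))+\partial f/w. \tag{6.6}$$

This applies also to $x=Y_\mu$ with $f=f(I_{\mu-1})$, because $\partial\Delta_\mu=0$.

We claim that for $x=y_1,\dots,y_{L-1}$ and for every register,

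$$\delta x=-x+\mathcal O(\hat x'),\qquad\partial x=-x+\mathcal O(\hat x'). \tag{6.7}$$

For the $y_j$ this follows successively from (6.6). In particular,
$$\varphi:=\partial(-g)=g\,(1+\mathcal O(\varepsilon^{0.41})).$$

Now consider a chain whose signals involve only variables for which (6.7) is known. By (b) and (c), applying $\delta$ or $\partial$ to $x_l$ or $\omega_l$ multiplies it by $-1+\mathcal O(\varepsilon^{0.63})$. Hence (5.2) gives

$$\delta z_l=z_l\,(1+\mathcal O(\varepsilon^{0.63}))+\partial f_{l-1}/\omega_l, \tag{6.8}$$

$$\partial f_l=x_l\,\delta z_l+z_l\,\partial x_l=(x_l/\omega_l)\,\partial f_{l-1}+\mathcal O(|x_lz_l|\,\varepsilon^{0.63}).$$

By (H4), $f_l=x_lz_l=\mathcal O(\hat g\hat\pi_l\varepsilon^{0.21})$ for $l\ge1$. Also $\omega_l=\tilde x_l(1+\mathcal O(\varepsilon))$. Induction along the chain gives $\partial f_l=\varphi\pi_l+\mathcal O(\hat g\hat\pi_l\varepsilon^{0.84})$, and so

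$$\partial f(\Pi)=\varphi\,\Pi+\mathcal O(\hat g\hat\Pi\varepsilon^{0.84}),\qquad f(\Pi)=\mathcal O(\hat g\hat\Pi\varepsilon^{0.21}). \tag{6.9}$$

In a register all products are positive and, by (H2), lie within a factor $2^{K(k+1)}$ of their sizes. Thus

$$\partial f(\Pi\eta)=g\,\Pi\eta\,(1+\mathcal O(\varepsilon^{0.41})). \tag{6.10}$$

With (6.6), this proves (6.7) for each register in turn. Consequently (6.8) and (6.9) hold for all chains.

*Step 3: the merit function.* Let $R$ be the current residual and let $V$ be the quadratic part of $F$ evaluated at $\delta$. The residual along the search line is

$$(1-\theta\tau)R+\theta^2V. \tag{6.11}$$

Put $G=R+V$. We estimate $\langle G,V\rangle$ one equation at a time.

The component of $G$ for an equation is obtained by replacing each product $xy$ in it by $(xy)^\sharp=xy+\delta x\,\delta y$ and leaving the linear terms unchanged. Equations (6.6) and (6.8) give

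$$(wx)^\sharp=\partial f+\mathcal O(u),$$
$$(\omega_lz_l)^\sharp=-\partial f_{l-1}+\mathcal O(\hat g\hat\pi_{l-1}\varepsilon^{0.63}),\qquad f_l^\sharp=-\partial f_l+\mathcal O(\hat g\hat\pi_l\varepsilon^{0.63})\quad(l\ge1).$$

Also $f_0^\sharp=-g=-\partial f_0+\mathcal O(\hat g\varepsilon^{0.41})$. Since $u\,\delta e_\mu=(1-\tau)ue_\mu+\partial c_\mu$, we have

$$\Delta_\mu^\sharp=\tau\Delta_\mu-c_\mu-\delta c_\mu=-\partial f(\Pi_\mu)/w+\mathcal O(u). \tag{6.12}$$

The equation $u+1=0$ has $V=0$. For the other equations outside the last block, these formulas and (H2), (H4), and (H5) give the following bounds.

| Equation | $R$ | $G$ |
|---|---|---|
| $uv=0$ | $\mathcal O(u)$ | $\mathcal O(u)$ |
| delay $y_j$ | $\mathcal O(\hat y_j)$ | $\mathcal O(\hat y_{j-1})$ |
| chain (5.2) | $\mathcal O(\hat g\hat\pi_{l-1})$ | $\mathcal O(\hat g\hat\pi_{l-1}\varepsilon^{0.41})$ |
| register (5.3) | $\mathcal O(\hat x)$ | $\mathcal O(\hat x)$ |
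| both equations (5.4) | $\mathcal O(\hat g\varepsilon^{-0.01})$ | $\mathcal O(\hat g\varepsilon^{0.41})$ |

In every row, $V=\mathcal O(\hat g\varepsilon^{-0.01})$ and $G=\mathcal O(\hat g\varepsilon^{0.4})$. Together these equations contribute $\mathcal O(\hat g^2\varepsilon^{0.39})$ to $\langle G,V\rangle$.

For equation (5.5) with subscript $\mu$,
$$G=2\,\partial f(I_{\mu-1})+\partial f(\Pi_\mu)/w+\mathcal O(\hat g\varepsilon^{0.63}).$$
By (6.4), (6.9), and (H5), the three cases are as follows.

| $\mu$ | $R$ | $G$ |
|---|---|---|
| $\nu$ | $wy_L+\mathcal O(\hat g)$ | $(g/w)(4\varrho_L-\varrho_L\varrho_{2L}\Gamma)+\mathcal O(\hat g\varepsilon^{0.63})$ |
| $\nu+1$ | $\mathcal O(\hat g\varepsilon^{0.21})$ | $2g+\mathcal O(\hat g\varepsilon^{0.41})$ |
| $\nu-1$ | $\mathcal O(\hat g\varepsilon^{-0.01})$ | $\mathcal O(\hat g\varepsilon^{0.63})$ |

Since $wy_L=\mathcal O(\hat g\varepsilon^{-0.415})$, relation (6.5) shows that the first row contributes
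$$-4g^2+g^2\varrho_{2L}\Gamma+\mathcal O(\hat g^2\varepsilon^{0.21}).$$
The second row contributes $4g^2+\mathcal O(\hat g^2\varepsilon^{0.21})$, and the third contributes $\mathcal O(\hat g^2\varepsilon^{0.62})$. The leading terms cancel, and we obtain

$$\langle G,V\rangle=g^2\varrho_{2L}\Gamma+\mathcal O(\hat g^2\varepsilon^{0.21}),\qquad\|V\|^2=|wy_L|^2(1+\mathcal O(\varepsilon^{0.4})). \tag{6.13}$$

*Step 4: the step length.* Half the derivative of the squared norm of (6.11) is

$$-\tau\|R\|^2+\big(2\langle R,V\rangle+\tau^2\|R\|^2\big)\theta-3\tau\langle R,V\rangle\,\theta^2+2\|V\|^2\theta^3.$$

Here $\|R\|=\mathcal O(1)$ and $\tau\le\varepsilon\hat g^2$. By (6.13), $\langle R,V\rangle=-\|V\|^2(1+\mathcal O(\varepsilon^{0.4}))$. The coefficients of the cubic therefore have signs $-,-,+,+$.

By Descartes' rule the cubic has exactly one positive zero, and this zero is the unique minimizer over $\theta\ge0$. The cubic is negative at $1/2$ and positive at $2$. So $1/2<\theta<2$, and $t=\theta\tau$ lies in $[0,2]$. Dividing the cubic by $2\theta$ and using (6.13), we find that

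$$(1-\theta^2)\|V\|^2=\langle G,V\rangle+\mathcal O(u)=g^2\varrho_{2L}\Gamma+\mathcal O(\hat g^2\varepsilon^{0.21}). \tag{6.14}$$

By (H2), the values $P_\pm(\Xi_L,\dots,\Xi_{3L-1})$ and $\operatorname{Re}a_*/\operatorname{Re}a_0$ agree with $P_\pm(\boldsymbol\xi_k)$ and $P_0(\boldsymbol\xi_k)$ up to factors $2^{K(k+1)}$. Here $K$ depends only on the system and the $K_x$. For large $K_1$, (4.3) then shows that the $P_+$ term of $\Gamma$ is at least twice the $P_-$ term if $k<k_*$, and that the reverse holds if $k=k_*$. In either case $|g^2\varrho_{2L}\Gamma|\ge\hat g^2\varepsilon^{0.19}$, so for large $K_3$ the error in (6.14) is less than half the main term.

If $k=k_*$, then $\Gamma<0$. Hence $1<\theta<2$ and $-1<u'<0$, which is the last assertion of the proposition.

If $k<k_*$, then $s_k=1-\theta>0$. By (6.13), (6.14), and (H2), $s_k$ agrees with
$$s_{k-L}^2\,s_{k-2L}\,P_+(\boldsymbol\xi_k)/P_0(\boldsymbol\xi_k)$$
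up to a factor $2^{K(k+1)}$, where again $K$ depends only on the system and the $K_x$. Taking $K_1\ge K$ gives (4.2) for $j=k$. Also $v'=(1+\theta(1-\tau))v\in[4v/3,2v]$. Thus (H1) holds at step $k+1$.

It follows that (6.2), (6.3), and the bounds (a)–(d) hold at step $k+1$. In particular,

$$s_k\le\varepsilon^{0.999},\qquad s_k/s_{k-j}\le\varepsilon^{\lambda/2}\quad(j\ge1). \tag{6.15}$$

*Step 5: the remaining hypotheses.* Let $k<k_*$. By (6.6),

$$x'=(s_k+\mathcal O(u))\,x+\theta\,\partial f/w. \tag{6.16}$$

Using (6.7), (6.10), (6.15), and (b), we obtain for the delays and the registers

$$y_j'=\frac\theta v\operatorname{Re}y_{j-1}\,(1+\mathcal O(\varepsilon^{\lambda/2})),\qquad x'=\frac\theta v\,g\,\Pi\eta\,(1+\mathcal O(\varepsilon^{0.35})). \tag{6.17}$$

For $j\ge L/2$ the first error improves to $\mathcal O(\varepsilon^{0.35})$. This includes $j=L$, because $y_L'=Y_{\nu+1}'$ and we may use (6.4), (6.9), and (H5) in (6.16).

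For large $K_3$ all relative errors in (6.17) are below $1/2$. Since $2^{-k-1}\le\theta/v\le1$, (H2) holds at step $k+1$ provided that each $K_x$ is large enough in terms of the constants of the earlier unknowns. This is how the $K_x$ are chosen.

For $L/2\le j<L$, (6.17) gives
$$\varrho_{j+1}'=\varrho_j\,(1+\mathcal O(\varepsilon^{0.35})),\qquad\frac{\operatorname{Re}y_j'}{\operatorname{Re}y_{j+1}'}=\frac{\operatorname{Re}y_{j-1}}{\operatorname{Re}y_j}\,(1+\mathcal O(\varepsilon^{0.35})).$$
So the left side of (H3) increases by at most $\varepsilon^{0.34}$ on passing from $(j,k)$ to $(j+1,k+1)$. It is zero for $j=L/2$, and (H3) follows.

By (6.8), $\omega_lz_l'=\mathcal O(\hat g\hat\pi_{l-1})$. By (b) and (H2) at both steps, $\omega_l'/\omega_l=\mathcal O(\varepsilon^{0.63})$. With (a) and (d), this gives $\omega_l'z_l'=\mathcal O(\hat g'\hat\pi_{l-1}'\varepsilon^{0.214})$, which implies (H4).

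Finally, (6.11) gives $\Delta_\mu'=(1-\theta\tau-\theta^2)\Delta_\mu+\theta^2\Delta_\mu^\sharp$. Combining this with (6.4), (6.9), (6.12), and (6.16), we obtain

$$c_0',\,c_1',\,c_2',\,\Delta_\nu',\,Y_\nu'=\mathcal O(\hat g\varepsilon^{0.41}),\qquad\Delta_{\nu+1}',\,\Delta_{\nu-1}',\,Y_{\nu-1}'=\mathcal O(\hat g\varepsilon^{0.84}).$$

Since $\hat g\le\hat g'\varepsilon^{-0.415}$, these bounds imply (H5) at step $k+1$. ∎

*Proof of Theorem 2.1.* Apply Lemma 3.1 to the system of section 5, and let $X_0(m)$ be the image of the starting point defined above. Parts 1 and 2 follow from Lemma 5.1.

If $m\in\mathcal H$, Proposition 6.1 shows that $u$ passes from positive values into $(-1,0)$, and Lemma 5.1 then gives convergence. If $m\notin\mathcal H$, then $\|Q(X_k)\|_F\ge1+u_k>1$ for all $k$, and $v_k\to\infty$. In both cases $u_k$ never vanishes, so the run is well defined. ∎

## 7. The default starting matrix

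To prove Theorem 2.2 we enlarge the equation so that the first step loads $X_0(m)$. The block form is similar to those used to convert Riccati equations to the form (1.1) [2].

*Proof of Theorem 2.2.* Let $Q$ and $X_0=X_0(m)$ be as constructed above. There is a nonsingular rational matrix $T$ with $TX_0=-C$: let it fix the root and, on each $W_\nu$, send $\zeta_j$ to the first unit vector. Put $U=T-B$ and $H=C-2Q(X_0)$, and let $\widetilde Q$ have coefficients

$$\widetilde A=\begin{bmatrix}0&0\\A-U&U\end{bmatrix},\qquad\widetilde B=\begin{bmatrix}I&-I\\T+H&-H\end{bmatrix},\qquad\widetilde C=\begin{bmatrix}-I&0\\C-H&0\end{bmatrix}.$$

For $W=\left[\begin{smallmatrix}X&0\\Z&0\end{smallmatrix}\right]$ and $\Delta=X-Z-I$, we have

$$\widetilde Q(W)=\begin{bmatrix}\Delta&0\\Q(X)-U\Delta X+H\Delta&0\end{bmatrix},\qquad\det(\widetilde AW+\widetilde B)=\pm\det(AX+B-U\Delta). \tag{7.1}$$

At $W=0$ the determinant is $\pm\det T\ne0$, and the Newton step is $E=\left[\begin{smallmatrix}X_0&0\\X_0-I&0\end{smallmatrix}\right]$. Along this step,

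$$\|\widetilde Q(tE)\|_F^2=n(1-t)^2+\big(1+(1-t)^2\big)^2\|Q(X_0)\|_F^2.$$

So the line search takes $t=1$. From then on $\Delta=0$, and (2.3) and (7.1) show that the iteration is well defined and reproduces the run for $Q$ from $X_0$.

Now take $I+W$ as the unknown, so that the starting matrix becomes $I$. It remains to make (2.2) equal to $I$. We form direct sums with equations of three types, where $a\ne0$ is rational:

$$a(x-1)=0,\qquad a(x^2-1)=0,\qquad a\big(Y-(I-N)Y^2\big)=0,\quad N=\begin{bmatrix}0&4\\0&0\end{bmatrix}.$$

The first two are solved at the starting value $1$. For the third, the Newton step from $I$ is $N$, and the residual along it is $a(1-t)N$. Thus the first step length is still $1$, and afterwards the added equations have zero residual and no influence on the run.

Every iterate is $I$ plus a nilpotent matrix. By the shifted form of (2.3), the Fréchet derivative of the direct sum is nonsingular provided that $AX+A+B$ is nonsingular for each summand. For the first two types this quantity is $a$ or $2a$. For the third it is $a(2N-I)$ initially and $a(N-I)$ afterwards. So the run is well defined, and the derivative is nonsingular at the limit when the run converges.

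The three types add
$$a^2(0,1,1),\qquad a^2(1,0,1),\qquad a^2(18,2,0)$$
to the triple of squared Frobenius norms of the coefficients. These three directions are linearly independent, and

$$(4,1,1)=\tfrac35(0,1,1)+\tfrac25(1,0,1)+\tfrac15(18,2,0).$$

Hence, for a large integer $\kappa$, the triple can be raised to $\kappa^2(4,1,1)$ by a positive rational combination of them. Every positive rational is a sum of exactly four nonzero rational squares, by Lagrange's theorem and the identity $a^2=(3a/5)^2+(4a/5)^2$. Four summands of each type therefore suffice, and they can be found by search.

The resulting equation has order $2n+16$ and coefficient norms $2\kappa,\kappa,\kappa$. For these norms, (2.2) is the identity matrix. ∎

## 8. Concluding remarks

No decidable condition on the data is both necessary and sufficient for the convergence of Newton's method with exact line searches on the general equation (1.1). Checkable guarantees of the kind sought in [10] must therefore restrict the equations or omit some convergent runs. In our equations each unknown depends only on earlier ones, and the step length supplies the only feedback. That one scalar per iteration is enough for universal computation.

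The results have several limitations. They assume exact arithmetic and a line search at every step. The order of the matrices is very large, and we make no claim that the behavior survives perturbation of the starting matrix. They are thus consistent with the good practical performance reported in [10].

The construction also uses the singularity of $A$, which allows unwanted entries of $X^2$ to be discarded. We do not know whether convergence is undecidable when $A=I$, or what the smallest order is at which undecidability occurs.
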